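# A Square-Root-Logarithm Law for the Initial Points of a Filled Function Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filled function method of Zhang, Ng, Li and Tian seeks a lower basin by descending from $m$ points around the current minimizer. This paper determines what is gained by increasing $m$ when the objective is a planar cone plus a smooth, isotropic Poisson roughness of finite range. The parameter ratio $0<\mu/\rho<1/L^2$ is fixed, steepest descent paths are followed, and the initial points are chosen independently of the objective. The best probability of reaching a randomly placed arc of angle $\alpha$ at distance $R\ge\alpha^{-2}$ is of order $\min\{1,\alpha\sqrt{\log m}\}$, against $\min\{1,\alpha m/2\pi\}$ for $\mu=0$. If $\alpha\to0$ and $\alpha^2R\to\infty$, the normalized logarithm of the range of success has a chi-square limit. On a resulting test problem, the published algorithm with vanishing steps and a fixed ratio $0<\mu/\rho\le1/4$ needs $\exp(\Theta(\alpha^{-2}))$ initial points to succeed with probability one half, although $O(1/\alpha)$ suffice for $\mu=0$.

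**Key words:** Global optimization, Filled function method, Lower bound, Random landscape, Path coalescence

## 1. Introduction

Filled function methods [6, 7, 14] pass from one local minimum to a better one by descending an auxiliary function. The theory bearing on their performance is of three kinds. The first locates the stationary points of the auxiliary function [6, 14]. The second proves almost sure asymptotic convergence of randomized variants [15]. The third consists of oracle lower bounds valid for all methods [10], which are polynomial in the inverse accuracy when the dimension is fixed. None of these determines how many searches must be started near the current minimizer.

Consider the problem

$$(P)\qquad \min_{x\in X}f(x),$$

where $f$ has Lipschitz constant $L$, and let $x^*$ be a local minimizer. On the set where $f(x)\ge f(x^*)$, the filled function of Zhang, Ng, Li and Tian [14] is

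$$p(x)=\mu[f(x)-f(x^*)]^2-\rho\|x-x^*\|^2,\qquad \rho>0,\quad 0\le\mu<\rho/L^2. \tag{1.1}$$

Their algorithm descends $p$ from $m$ points placed around $x^*$. They call the set of initial directions that lead to a better minimum the *range of success*. Section 5 of [14] reports a planar example in which a positive $\mu$ widens this range from $64^\circ$ to $74^\circ$. It also observes that denser initial points raise the success rate, at a cost exponential in the dimension.

This paper finds the limits of both improvements on a natural class of random planar landscapes: cones with stationary, isotropic roughness of finite range. The target is a randomly placed arc of angle $\alpha$ at distance $R$. For steepest descent paths and each fixed ratio $0<\mu/\rho<1/L^2$, we prove the following.

1. The mean length of the range of success is exactly $\alpha$, as it is for $\mu=0$. Its typical length is far smaller. If $\alpha\to0$ and $\alpha^2R\to\infty$, then
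$$\alpha^2\log\frac1{\text{length of the range}}\ \Rightarrow\ 2h\sigma^2Z^2,$$
where $Z$ is standard normal and $h,\sigma$ are positive constants.
2. For $R\ge\alpha^{-2}$ and $m\ge2$, the best choice of $m$ initial points, made independently of the landscape and target, succeeds with probability of order $\min\{1,\alpha\sqrt{\log m}\}$.

Thus exponentially many initial points are needed already in two variables. To double a small success probability, one must raise $m$ to a power.

The cause is that search paths merge, a phenomenon well known for random flows. Negative Lyapunov exponents of one-dimensional flows and their relation to entropy appear in Le Jan [9] and Baxendale [1], and path coalescence in Wilkinson and Mehlig [13]. Coalescing Brownian limits were obtained for compositions of independent circle maps by Norris and Turner [11], and for radial forests in [3, 5]. We borrow the use of regeneration and of coupling with independent paths from work on directed forests [4, 12]. The halving argument in Theorem 3.1 is in the spirit of Bramson and Griffeath [2].

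A coalescing limit does not determine the range of success, because it treats all small separations as zero. Here the paths never meet, and their separation must be followed from the diffusive scale down to exponentially small sizes. To our knowledge, the two laws above are new, and no earlier lower bound for (1.1) is superpolynomial in a fixed dimension.

Section 2 defines the landscape and studies its search paths. Section 3 proves the two laws and treats inexact paths. Section 4 applies them to the complete algorithm of [14], and Section 5 concludes.

## 2. A random landscape and its properties

We take $x^*=0\in\mathbb R^2$ and write $\lambda=\mu/\rho$. Polar coordinates are $(r,\theta)$, with unit vectors $e_r,e_\theta$ and with angles lifted to $\mathbb R$. The open disc with centre $x$ and radius $r$ is $B(x,r)$. Positive constants $c,C$ may change from line to line, and depend only on $\lambda$ and the landscape model.

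### 2.1. THE LANDSCAPE AND ITS SEARCH PATHS

Let a measurable rule assign a function $W_\omega\in C^3(\mathbb R^2)$ to each locally finite set $\omega\subset\mathbb R^2$, subject to three conditions.

**(W1)** $W_{I\omega}(Ix)=W_\omega(x)$ for every isometry $I$. The value $W_\omega(x)$ depends only on $\omega\cap B(x,1/2)$, and $W_\emptyset=0$.

**(W2)** $W_\omega$ and its derivatives up to order three are bounded uniformly in $\omega$.

**(W3)** $W_{\{0\}}(x)=w(\|x\|)$, where $w$ is monotone and not identically zero.

For example, place a smooth round hill of radius $1/6$ at each point of $\omega$ that has no other point at distance less than $1/3$.

Let $\Pi$ be a homogeneous Poisson process of positive intensity, let $W=W_\Pi$, and put

$$f(x)=f_0(r)+\chi(r)W(x). \tag{2.1}$$

Here $f_0(\|x\|)$ is smooth, $f_0(0)=0$, $f_0'(r)>0$ for $r>0$, and $f_0(r)=r$ for $r\ge1$. The smooth cutoff $\chi$ vanishes on $[0,1]$ and equals $1$ for large $r$. We assume that, for every configuration, $f>0$ away from the origin and $f$ has Lipschitz constant $L$. The roughness may create many higher local minima.

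In Sections 2 and 3 we assume

$$0<\kappa:=\lambda L^2<1.$$

A *path* is an integral curve of $-\nabla p=2\rho(x-\lambda f\nabla f)$. Since $\|\lambda f\nabla f\|\le\kappa r$, the radius increases along each path, and

$$\frac{d\theta}{dr}=\frac{v}{r},\qquad v=-\frac{\lambda(f/r)\nabla f\cdot e_\theta}{1-\lambda(f/r)\nabla f\cdot e_r}. \tag{2.2}$$

The denominator is at least $1-\kappa$. Hence $|v|\le b:=\kappa/(1-\kappa)$, and the first two derivatives of $v$ are uniformly bounded. Paths are radial in the unit disc.

Put $a=\nabla v\cdot e_\theta$. Along a path $\theta(\cdot)$, the derivative of $\theta(r)$ with respect to $\theta(s)$ is

$$J(s,r)=\exp\Big(-\int_r^s a(u,\theta(u))\,du\Big),\qquad 1\le r\le s.$$

For two paths $\theta<\bar\theta$, let $g=\bar\theta-\theta$ be their angular gap and $y=rg$ their gap in arc length. From $g'=\int_\theta^{\bar\theta}a(r,\vartheta)\,d\vartheta$ and $y'\ge-2b$ we obtain

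$$|(\log g)'|\le C,\qquad |(\log g)'-a(r,\theta(r))|\le Cy,\qquad y(r)\le y(s)+2b(s-r)\quad(r\le s). \tag{2.3}$$

Fix an integer $R\ge1$ and $\alpha\in(0,1]$. The *window* is the arc $A=[\phi,\phi+\alpha]$ on the circle $r=R$, where $\phi$ is uniform and independent of $\Pi$. It represents the entrance to a lower basin; Section 4 puts an actual basin behind it.

The *range of success* $S$ is the arc of initial angles whose paths reach $A$. Its length is $|S|=g(1)$, where $g$ is the gap between the paths through the ends of $A$. Initial points are always taken in $0<r\le1$.

**Lemma 2.1.** *For these two paths, $\mathbb Eg(r)=\alpha$ for $1\le r\le R$. Any $m$ initial points chosen independently of $(\Pi,\phi)$ succeed with probability at most*

$$P_m(\alpha,R):=\mathbb E\min\{1,\ m|S|/2\pi\},$$

*and equally spaced initial angles attain this value.*

*Proof.* The displacement $\theta(r)-\theta(R)$ is bounded, and its law does not depend on $\theta(R)$. This gives the first assertion. Rotating $\Pi$ and $A$ together preserves their joint law, so the position of $S$ is uniform given $|S|$. Each initial angle therefore lies in $S$ with conditional probability $|S|/2\pi$. For equally spaced angles, these events are disjoint up to null sets if $m|S|\le2\pi$, and otherwise one of them occurs. □

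### 2.2. A SINGLE PATH

From now on paths are followed inward. For an integer $k\ge1$, define the layer

$$\Lambda_k=\{z:\ k-\tfrac12\le\|z\|<k+\tfrac12\}.$$

Its points affect $f$ only at radii in $(k-1,k+1)$. Let $\mathcal F_k$ be generated by $\phi$ and the layers $\Lambda_j$, $j\ge k$. Consider a path $x(\cdot)$ started from an $\mathcal F_s$-measurable point at integer radius $s$. Its part in $r\ge k$ is $\mathcal F_k$-measurable.

Write $\mathbb P_s,\mathbb E_s$ for conditioning on $\mathcal F_s$. All estimates below are uniform in the outer configuration and the starting points. They can therefore be applied at stopping radii.

Put $\ell=2\sqrt{1+b^2}+1$. For $k<s$, the *patch* of the path in layer $k$ is

$$U_k=\Lambda_k\cap B(x(k+1),\ell).$$

Between radii $k+1$ and $k-1$ the path stays within distance $\ell-1$ of $x(k+1)$. Thus points of $\Lambda_k\setminus U_k$ affect neither the path nor $J$.

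Call $k$ *fresh* if $\Pi\cap U_k=\emptyset$, and declare $1$ fresh. The patch is $\mathcal F_{k+1}$-measurable and has bounded area, so $k$ is fresh with conditional probability at least $c$. Below a fresh radius $k$, the path is the one generated by $\Pi\cap B(0,k-\frac12)$ alone. That configuration is independent of $\mathcal F_k$, and its law is invariant under rotations and reflections about the origin.

Let $\tau_0=s$, and let $\tau_1>\tau_2>\cdots$ be the fresh radii below $s$. They divide the path into blocks, described by

$$T_j=\tau_j-\tau_{j+1},\qquad \xi_j=\tau_j[\theta(\tau_{j+1})-\theta(\tau_j)],\qquad \eta_j=\log J(\tau_j,\tau_{j+1}).$$

Since $\tau_j/\tau_{j+1}\le2T_j$, for $\tau_{j+1}\le r\le\tau_j$ we have

$$|\log J(\tau_j,r)|\le CT_j,\qquad \tau_j|\theta(r)-\theta(\tau_j)|\le CT_j^2,\qquad \mathbb P_{\tau_j}(T_j>n)\le e^{-cn}. \tag{2.4}$$

For $j\ge1$, the conditional law of $(T_j,\xi_j,\eta_j)$ is a law $Q_{\tau_j}$ depending only on $\tau_j$. By reflection, it is symmetric in $\xi_j$.

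These laws have a limit. Take Cartesian coordinates centred at $x(k)$, with first axis along $e_r$. As $k\to\infty$, the layers converge to vertical strips and $B(0,k-\frac12)$ converges to the half-plane $z_1<-\frac12$. For a fixed configuration, $v$ and its gradient converge locally uniformly to those of

$$\bar v=-\frac{\lambda\,\partial_2W}{1-\lambda-\lambda\,\partial_1W}.$$

The *flat model* is the equation $dx_2/dx_1=\bar v$, followed leftward, with $\Pi$ restricted to that half-plane. Patches and blocks are defined in it as above.

Each flat patch is determined by the preceding strips. Hence, almost surely, no point of $\Pi$ lies on the boundary of a strip or of a patch. Continuous dependence for differential equations now shows that $Q_k$ converges weakly to the law $Q$ of a flat block $(T,\xi,\eta)$. By (2.4), all moments converge. Define

$$\sigma^2=\frac{\mathbb E\xi^2}{\mathbb ET},\qquad h=-\frac{\mathbb E\eta}{\mathbb ET}. \tag{2.5}$$

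**Lemma 2.2.** *Both $\sigma^2$ and $h$ are positive.*

*Proof.* Consider the flat equation for a single point. A path entering at height $u$ relative to the point leaves at height $u+H(u)$, where $H\in C^1$ vanishes for $|u|\ge1/2$. The horizontal line through the point is a path. Above it, by (W3), $\bar v$ has one sign and is not identically zero. Hence $H\not\equiv0$, and $HH'\ne0$ on some interval.

With positive probability, the first two strips contain exactly one point near the path, lying in the first strip with offset $u$ in this interval. On that event,

$$T=2,\qquad \xi=H(u)\ne0,\qquad \eta=\log(1+H'(u))\ne0.$$

In particular, $\sigma^2>0$.

Let $J_n$ be the derivative of the flat flow from $x_1=0$ to $x_1=-n$. The displacement under this flow is bounded and stationary in the initial height, so $\mathbb EJ_n=1$. Flat blocks are independent and identically distributed. Counting $0$ as fresh, we get for $0<\gamma<1$

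$$\sum_{j\ge0}\big(\mathbb E\gamma^Te^\eta\big)^j=\mathbb E\sum_{n\text{ fresh}}\gamma^nJ_n\le\frac1{1-\gamma}.$$

Thus $\mathbb E\gamma^Te^\eta<1$, and letting $\gamma\uparrow1$ gives $\mathbb Ee^\eta\le1$. Since $\eta<e^\eta-1$ for $\eta\ne0$, it follows that $\mathbb E\eta<0$. □

The next lemma identifies $h$ as a contraction rate and $\sigma^2$ as a diffusion constant. Put

$$Y_s=\sup_{1\le r\le s}J(s,r)e^{h(s-r)/2}.$$

**Lemma 2.3.** *The following hold.*

1. *There is $q\in(0,1]$ such that $\mathbb E_sY_s^{2q}\le C$.*
2. *$\mathbb E_s|\log J(s,1)+hs|=o(s)$ as $s\to\infty$.*
3. *$\mathbb E_s[\theta(r)-\theta(s)]^2\le C/r$ for $1\le r\le s$.*
4. *Let $t\to\infty$, $s\ge t$ and $r(u)=(1/s+u/t)^{-1}$. Under $\mathbb P_s$, the process $\sqrt t\,[\theta(r(u))-\theta(s)]$ converges in law, uniformly on bounded $u$-intervals, to $\sigma\mathcal B(u)$, where $\mathcal B$ is standard Brownian motion.*

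*Proof.* 1. Put $\zeta=\eta+hT/2$, which has negative mean under $Q$. Choose $q$ so small that $\mathbb E_Qe^{2q\zeta}<1$ and that (2.4) bounds the conditional means of $e^{4qCT_j}$, where $C$ is the constant in the next display. By uniform integrability, there are $\gamma<1$ and $k_0\ge2$ such that $\mathbb E_{Q_k}e^{2q\zeta}\le\gamma$ for $k\ge k_0$. Radii below $k_0$ contribute only a bounded factor to $Y_s$, so

$$Y_s^{2q}\le C+C\sum_j\mathbf 1_{\{\tau_j\ge k_0\}}\exp\Big(2q\sum_{i<j}\zeta_i+2qCT_j\Big).$$

Successive conditioning bounds the mean of the $j$th term by a constant times $\gamma^j$.

2. We have $\log J(s,1)+h(s-1)=\sum_j(\eta_j+hT_j)$. There are at most $s$ terms, with bounded conditional second moments. For $j\ge1$, the conditional mean is a function of $\tau_j$ that tends to zero at infinity. Since the $\tau_j$ are distinct, these means sum to $o(s)$. The remaining martingale has second moment $O(s)$.

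3. The martingale sum

$$M(r)=\sum_{j\ge1,\ \tau_j>r}\xi_j/\tau_j$$

has second moment at most $C\sum_{k>r}k^{-2}\le C/r$. It differs from $\theta(r)-\theta(s)$ by at most $C\max_{\tau_j>r}T_j^2/\tau_j$. Bounding the square of this maximum by the sum of squares gives the same estimate.

4. We use the martingale invariance principle [8]. Sums of martingale differences, taken up to stopping times nondecreasing in $u$, converge to $\sigma\mathcal B$ under two conditions. For each $u$, their conditional variances must sum to $\sigma^2u+o(1)$, and their conditional fourth moments to $o(1)$, in probability.

Fix $u_0$ and consider the blocks with $\tau_j>r(u_0)\ge t/(1+u_0)$. For these,

$$t^2\sum_j\tau_j^{-4}=O(1/t). \tag{2.6}$$

Together with (2.4), this verifies the fourth moment condition for $\sqrt t\,M$. It also gives $\sqrt t\max_jT_j^2/\tau_j\to0$ in probability, so it suffices to treat $\sqrt t\,M$.

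Put

$$\Delta_j=\frac1{\tau_{j+1}}-\frac1{\tau_j}=\frac{T_j}{\tau_j^2}+O\Big(\frac{T_j^3}{\tau_j^3}\Big).$$

By (2.6), $t\max_j\Delta_j\to0$ in $L^2$, and the partial sums of $t(\Delta_j-\mathbb E_{\tau_j}\Delta_j)$ tend to zero in $L^2$. The sum $t\sum_{\tau_j>r(u)}\Delta_j$ telescopes to $u+O(t\max_j\Delta_j)$. Finally, convergence of the moments of $Q_k$ gives, uniformly over these $j\ge1$,

$$\mathbb E_{\tau_j}(\xi_j/\tau_j)^2=(\sigma^2+o(1))\,\mathbb E_{\tau_j}\Delta_j.$$

The conditional variances therefore sum to $\sigma^2u+o(1)$. □

### 2.3. TWO PATHS

We first show that sufficiently close paths are likely to contract all the way to the unit circle. Here $J$ and $Y_s$ refer to the lower path $\theta$, and

$$\psi(y)=\min\{1,y^q\}.$$

**Lemma 2.4.** *There is $c_0>0$ such that $y(s)Y_s\le c_0$ implies*

$$\tfrac12\,g(s)J(s,r)\le g(r)\le2\,g(s)J(s,r),\qquad 1\le r\le s. \tag{2.7}$$

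*The hypothesis fails with conditional probability at most $Cy(s)^{2q}$. Consequently, for all $M>0$ and $1\le r\le s$,*

$$\mathbb E_s\psi(Mg(r))\le Cy(s)^{2q}+C\big(Mg(s)e^{-h(s-r)/2}\big)^q. \tag{2.8}$$

*Proof.* As long as (2.7) holds on $[r,s]$, we have $y(u)\le2c_0e^{-h(s-u)/2}$ on that interval. By (2.3),

$$\Big|\log\frac{g(r)}{g(s)J(s,r)}\Big|\le C\int_r^sy(u)\,du\le\frac{4Cc_0}{h}.$$

Choose $c_0$ to make the right side less than $\log2$. Then (2.7) extends to $r=1$ by continuity. The remaining assertions follow from Lemma 2.3(1) and Markov's inequality. □

It remains to find the radius at which two paths become close. Let $k_\varepsilon$ be the largest integer $k\le s$ with $y(k)\le\varepsilon$, or $0$ if there is none. Throughout, $Z$ is a standard normal variable.

**Lemma 2.5.** *Fix $\varepsilon\in(0,1]$. Suppose that $t\to\infty$, $s\ge t$ and $\sqrt t\,g(s)\to d\in[0,\infty)$. Then, under $\mathbb P_s$,*

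$$\frac t{k_\varepsilon}-\frac ts\ \Rightarrow\ \frac{d^2}{2\sigma^2Z^2}.$$

*Proof.* **Step 1.** We first prove the assertion with $K=4\ell$ in place of $\varepsilon$.

Complete the outer configuration by two independent Poisson processes $\Pi',\Pi''$ on $B(0,s-\frac12)$. Follow the lower path in the first completion and the upper path in the second. Let $\tilde g$ be the difference of their angles.

Build a third completion layer by layer, using $\Pi'$ on the patch of the first path and $\Pi''$ elsewhere. Each patch is determined by outer layers, so this completion is Poisson. Its two paths agree with the independent ones as long as their patches are disjoint. If $k\tilde g(k)>K$ and $\tilde g(k)<\pi$, the paths at radius $k$ are more than $2\ell$ apart, and their next patches are disjoint. The two pairs therefore agree down to the first integer radius at which one of these inequalities fails.

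By Lemma 2.3(4), $\sqrt t\,\tilde g(r(u))$ converges to $d+\sqrt2\sigma\mathcal B(u)$. On bounded $u$-intervals, the lower barrier $\sqrt tK/r(u)$ tends to zero, the upper barrier $\pi\sqrt t$ tends to infinity, and the mesh of the integer radii tends to zero. Brownian motion crosses zero immediately after hitting it. Hence $t/k_K-t/s$ converges to the hitting time of zero, whose law is that of $d^2/(2\sigma^2Z^2)$.

**Step 2.** We claim that there are $n$ and $c_\varepsilon>0$ with the following property. If $k$ is large and $y(k)\le K$, then with conditional probability at least $c_\varepsilon$ we have $y\le\varepsilon$ at an integer radius in $[k-n,k]$.

Let $H$ be as in Lemma 2.2. For $y>0$, the function $u\mapsto H(u+y)-H(u)$ has integral zero. It is not identically zero, since $H$ is nonzero and compactly supported. By compactness, there is $\delta>0$ such that, for every $y\in[\varepsilon,K+2b]$, this function is at most $-\delta$ on an interval of length $\delta$. These intervals lie in a fixed bounded set.

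Below, "near" means within a sufficiently large fixed distance of the current pair. First require the next layer to be empty near the pair. Then $k-1$ is fresh for both paths, and $y(k-1)\le K+2b$.

While $y>\varepsilon$, require the next two layers to contain exactly one point near the pair. It is to lie in the first of them, with the offset of the lower path in the interval just found. This has conditional probability bounded below. Two layers later, the radius is again fresh for both paths. By convergence to the flat equation, which is uniform in the position of the single point, $y$ has decreased by at least $\delta/2$. A bounded number of repetitions proves the claim.

**Step 3.** Starting at $k_K$, make attempts of $n$ layers as in Step 2. If an attempt fails and ends at radius $k$, then $y(k)\le K+2bn$ by (2.3). Apply Step 1 with $s=t=k$ and $d=0$. It shows that $y$ returns to $[0,K]$ at an integer radius $(1-o(1))k$, in probability. Start the next attempt there.

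Thus any fixed number $N$ of attempts is completed by radius $(1-o(1))k_K$. All of them fail with probability at most $(1-c_\varepsilon)^N+o(1)$. It follows that $k_\varepsilon/k_K\to1$ in probability. Since $t/k_K$ is tight, Step 1 gives the result. □

## 3. Range of success and number of initial points

In this section $g$ and $y$ refer to the paths through the ends of the window. For comparison, when $\mu=0$ all paths are rays, and $P_m=\min\{1,\alpha m/2\pi\}$.

### 3.1. THE SUCCESS PROBABILITY

**Theorem 3.1.** *Let $f$ be the landscape (2.1), and fix $0<\mu/\rho<1/L^2$. For all $\alpha\in(0,1]$ and all integers $R\ge\alpha^{-2}$ and $m\ge2$,*

$$c\min\{1,\alpha\sqrt{\log m}\}\le P_m(\alpha,R)\le C\min\{1,\alpha\sqrt{\log m}\}.$$

*Proof.* **Step 1: one halving of the radius.** Write $s'=\lceil s/2\rceil$. We claim that there are $c_1>0$ and $s_0\ge2$ such that

$$\mathbb E_s\psi(y(s'))\le\tfrac12\psi(y(s))\qquad\text{if }s\ge s_0\text{ and }g(s)\le c_1/\sqrt s. \tag{3.1}$$

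If $y(s)\le y_0$, where $y_0<1$ is a small constant, this follows for large $s$ from (2.8) with $M=r=s'$.

Suppose that $y(s)>y_0$, and fix a small $\varepsilon>0$. By Lemma 2.5 with $t=s$ and $d=0$, we can choose $c_1$ and $s_0$ so that $\mathbb P_s(k_\varepsilon<s')\le\varepsilon$. Otherwise, a sequence of counterexamples would contradict that lemma. On the event $k_\varepsilon\ge s'$, apply (2.8) at radius $k_\varepsilon$ with $M=r=s'$. This gives

$$\mathbb E_s\psi(y(s'))\le\varepsilon+2C\varepsilon^q.$$

Choosing $\varepsilon$ to make this at most $y_0^q/2$ proves (3.1).

**Step 2: the upper bound.** Put $G(s)=\mathbb E\psi(y(s))$. Lemma 2.1, Markov's inequality and (3.1) give

$$G(s')\le\tfrac12G(s)+\alpha\sqrt s/c_1,\qquad s_0\le s\le R.$$

Also $G(R)\le1\le\alpha\sqrt R$. Since $\sqrt s\le\sqrt{2s'}$ and $\sqrt2/2<1$, induction yields

$$G(s)\le C\alpha\sqrt s$$

for every term $s\ge s_0$ of the sequence obtained from $R$ by repeated halving.

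Let $s_1=\max\{s_0,\,1+(2/h)\log m\}$, so that $s_1\le C\log m$. If $R<s_1$, then $\alpha\sqrt{s_1}\ge1$ and there is nothing to prove. Otherwise the sequence has a term $s\in[s_1,2s_1]$. For this term $me^{-h(s-1)/2}\le1$, so (2.8) with $M=m$ and $r=1$ gives

$$P_m\le\mathbb E\psi(mg(1))\le CG(s)\le C\alpha\sqrt{\log m}.$$

**Step 3: the lower bound.** Take $s=\min\{R,\,1+\lfloor c_2\log m\rfloor\}$. By (2.3), a sufficiently small $c_2$ ensures that $|S|\ge g(s)/\sqrt m$. Moreover,

$$s^{-1/2}\le\alpha+C(\log m)^{-1/2}.$$

Place $n=\lceil1/(\alpha\sqrt s)\rceil$ adjacent intervals of length $\alpha$ on the lifted circle $r=R$. Their gaps $g_1,\dots,g_n$ at radius $s$ are nonnegative, and each has the law of $g(s)$. Their sum is the gap between the two outer paths. By Lemma 2.3(3),

$$n\,\mathbb Eg(s)^2\le\mathbb E\Big(\sum_ig_i\Big)^2\le C(n\alpha)^2+C/s\le C(n\alpha)^2.$$

Hence $\mathbb Eg(s)^2\le C\alpha(\alpha+s^{-1/2})$. With $M=\sqrt m/2\pi$, the Cauchy–Schwarz inequality gives

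$$P_m\ge\mathbb E\frac{Mg(s)}{1+Mg(s)}\ge\frac{M(\mathbb Eg(s))^2}{\mathbb Eg(s)+M\,\mathbb Eg(s)^2}\ge\frac{\alpha}{M^{-1}+C(\alpha+s^{-1/2})}.$$

The last expression is at least $c\min\{1,\alpha\sqrt{\log m}\}$. □

### 3.2. THE SIZE OF THE RANGE OF SUCCESS

The next theorem gives the exact constants. It also covers nearer windows, down to those of unit length.

**Theorem 3.2.** *Let $f$ be the landscape (2.1), and fix $0<\mu/\rho<1/L^2$. Suppose that $\alpha\to0$, $\alpha R\ge1$ and $\alpha^2R\to\beta\in[0,\infty]$.*

1. *If $\beta=\infty$, then*
$$\alpha^2\log\frac1{|S|}\ \Rightarrow\ 2h\sigma^2Z^2.$$
*If in addition $\alpha\sqrt{\log m}\to z\in(0,\infty)$, then*
$$P_m(\alpha,R)\to\operatorname{erf}\Big(\frac z{2\sigma\sqrt h}\Big).$$
2. *If $\beta<\infty$, then*
$$\frac1R\log\frac1{|S|}\ \Rightarrow\ h\Big(1+\frac\beta{2\sigma^2Z^2}\Big)^{-1}.$$
*In particular, if $\beta=0$ and $R^{-1}\log m\to z$, then $P_m\to0$ for $z<h$ and $P_m\to1$ for $z>h$.*

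*Proof.* Put $t=(R^{-1}+\alpha^2)^{-1}$. Then

$$t\to\infty,\qquad t\le R,\qquad t\alpha^2\to d^2:=\frac\beta{1+\beta},\qquad \frac tR\to1-d^2,$$

with $d=1$ when $\beta=\infty$. Fix $\varepsilon\in(0,1)$ and write $k=k_\varepsilon$. Lemma 2.5 with $s=R$ gives

$$\frac tk\ \Rightarrow\ \Xi:=1-d^2+\frac{d^2}{2\sigma^2Z^2},$$

and $0<\Xi<\infty$ almost surely.

Since $y(R)\ge1>\varepsilon$, we have $k<R$ and $y(k+1)>\varepsilon$. On the event $k\ge1$, whose probability tends to one, (2.3) gives $c\varepsilon\le y(k)\le\varepsilon$. Apply Lemma 2.4 at radius $k$. Outside an event of probability at most $C\varepsilon^{2q}$,

$$\log|S|=\log g(k)+\log J(k,1)+O(1).$$

The first term is $O(\log(k/\varepsilon))$. By Lemma 2.3(2), the second is $-hk+o(k)$ in probability. Taking the limit and then letting $\varepsilon\downarrow0$ yields

$$t^{-1}\log(1/|S|)\ \Rightarrow\ h/\Xi.$$

Both limit laws follow by substituting for $t$ and $d$. The statements about $P_m$ follow from its formula in Lemma 2.1. In the first case the limit is $\mathbb P(2h\sigma^2Z^2<z^2)$. □

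Since $\mathbb E|S|=\alpha$, the mean range is carried by rare landscapes on which the range is unusually wide. On most landscapes a positive $\mu$ shrinks it exponentially.

### 3.3. INEXACT PATHS

An *$\varepsilon$-path* is a Lipschitz function $\tilde\theta$ on $[1,R]$ such that

$$|r\tilde\theta'-v(r,\tilde\theta)|\le\varepsilon\quad\text{almost everywhere}.$$

The normalized descent field is Lipschitz for $r\ge1/2$, and its radial component is bounded below. Hence, for small $\varepsilon$, steepest descent with steps of length at most $c\varepsilon$ produces an $\varepsilon$-path.

**Theorem 3.3.** *Let $f$ and $\mu/\rho$ be as in Theorem 3.1, and let $m$ initial angles be chosen independently of $(\Pi,\phi)$. The probability that some $\varepsilon$-path from one of them ends in $A$ is at most*

$$P_m(\alpha,R)+C/R+Cm\varepsilon R^{1+1/q}.$$

*Proof.* We may assume that $\varepsilon R^{1+1/q}$ is smaller than a fixed constant, since otherwise the bound is trivial. By Lemma 2.3(1) and a union bound, outside an event of probability $C/R$ we have $Y_k\le R^{1/q}$ for all $k\le R$ along both exact paths through the ends of $A$. Along these paths,

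$$J(u,r)\le CR^{1/q}e^{-h(u-r)/2},\qquad 1\le r\le u\le R.$$

Let $\theta$ be the upper of the two paths, and let $\tilde\theta$ be an $\varepsilon$-path ending in $A$. The function $\delta=(\tilde\theta-\theta)^+$ vanishes at $R$ and satisfies

$$-\delta'\le[-a(r,\theta(r))+Cr\delta]\,\delta+\varepsilon$$

almost everywhere. As long as $Cu\delta(u)\le h/4$ on $[r,R]$, Gronwall's inequality gives

$$\delta(r)\le\varepsilon\int_r^RJ(u,r)e^{h(u-r)/4}\,du\le C\varepsilon R^{1/q}.$$

By the smallness assumption, this estimate extends to $r=1$. The same argument applies below the lower path. Thus $\tilde\theta(1)$ lies within $C\varepsilon R^{1/q}$ of $S$. The proof of Lemma 2.1, applied to this enlarged arc, finishes the argument. □

In particular, the upper bound of Theorem 3.1 persists when $\varepsilon\le m^{-1}R^{-2-1/q}$, a precision polynomial in $m$ and $R$.

## 4. A test problem for the solution algorithm

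The algorithm in [14, Section 3.2] uses two directions. It follows $D_2=-\nabla p$, except that it may switch to

$$D_3=-\frac{\nabla f}{\|\nabla f\|}-\frac{\nabla p}{\|\nabla p\|}$$

when $\nabla f\cdot\nabla p>0$. A search succeeds on reaching a value below $f(x^*)$, and is abandoned at the boundary of $X$. The parameter $\mu$ is reduced only if $\|\nabla p\|$ falls below a tolerance or $D_2$ points inward.

We consider this algorithm with $\mu=\lambda\rho$ in its Step 4, in the limit of vanishing step lengths and tolerance. Any limit of its polygonal searches is allowed. Reducing $\rho$ then leaves all search directions unchanged.

**Problem 1.** Let $\alpha\le1/4$, let $R\ge4\alpha^{-2}$ be an integer, and let $X=[-4R,4R]^2$. Take $f_0'\le4/3$, and $\chi=1$ for $r\ge2$. Minimize over $X$ the function

$$F(x)=f_R(r)+\chi_R(r)W(x)-V(x),$$

whose smooth ingredients $f_R,\chi_R,V$ are chosen as follows.

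1. $f_R=f_0$ on $[0,R+1]$. Beyond $R+1$, it is positive and $|f_R'|\le1$. There it has exactly one critical point, a maximum below $3R$, and $f_R(3R)\le1/20$.
2. $\chi_R=\chi$ on $[0,R]$, and $\chi_R=0$ for $r\ge R+1$. The roughness $W$ is scaled, independently of $R$, so that $\|\nabla(\chi_RW)\|\le1/3$.
3. $V$ is supported in the unit neighbourhood of the arc $\Gamma=\{r=3R+1,\ \theta\in A\}$. It satisfies $\|\nabla V\|\le1/3$, and $V>1/10$ on $\Gamma$. A generic choice leaves $F$ with finitely many critical points in this neighbourhood.

Then $F$ has Lipschitz constant $L=4/3$ and equals (2.1) for $r\le R$. Its local minimizers on $X$ are the origin, the four corners and finitely many points near $\Gamma$. Its global minimizers lie near $\Gamma$, in the interior of $X$. The standing assumptions of [14] therefore hold.

**Theorem 4.1.** *Apply the algorithm to Problem 1 at $x^*=0$, with $m\ge2$ initial points in $0<r\le1$ chosen independently of $(\Pi,\phi)$.*

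1. *If $\mu=0$, then $m\ge4\pi/\alpha$ equally spaced initial angles always find a lower basin.*
2. *If $\lambda=\mu/\rho\in(0,1/4]$ is fixed, the probability of finding a lower basin is at most $C\alpha\sqrt{\log m}$. For equally spaced angles, it is at least $c\min\{1,\alpha\sqrt{\log m}\}$.*
3. *For such $\lambda$, the least $m$ giving success probability at least $1/2$ is $\exp(\Theta(\alpha^{-2}))$ as $\alpha\to0$.*

*Proof.* Here $\kappa\le4/9$. Wherever $F\ge0$ and $x\ne0$, the direction $D_2$ is nonzero and lies within $30^\circ$ of $e_r$. Hence $\mu$ is never reduced. When $D_3$ is selected, it lies within $45^\circ$ of $D_2$. Every search therefore moves outward with $|r\,d\theta/dr|\le4$.

For $r\le R+1$ we have $\partial_rF\ge\|\nabla F\|/2$, so

$$\nabla F\cdot(x-\lambda F\nabla F)\ge r\|\nabla F\|(\tfrac12-\kappa)\ge0.$$

Thus $D_3$ is never selected there, and up to radius $R$ the searches are the paths (2.2).

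Between radii $R$ and $R+1$, the angle changes by at most $b/R\le1/R$. Between $R+1$ and $3R$, the function $F$ is radial, so both directions are radial. Between $3R$ and $3R+2$, the angle changes by at most $8/(3R)$.

The set $\{F<0\}$ contains $\Gamma$. It lies in $3R\le r\le3R+2$, at angles within $1/(3R)$ of $A$. Consequently, a search succeeds if it crosses $r=R$ in $A$ shortened by $4/R$ at each end. It fails if it crosses outside $A$ lengthened by $4/R$ at each end.

Since $8/R\le\alpha/2$, the first assertion follows. For $\lambda>0$, Lemma 2.1 bounds the success probability above by $P_m(\alpha+8/R,R)$. For equally spaced angles, it bounds it below by $P_m(\alpha-8/R,R)$. Theorem 3.1 applies to both windows and proves the second assertion, and with it the necessity in the third.

For sufficiency, let $S$ be the range of the shorter window. Theorem 3.2, applied along subsequences, shows that $\alpha^2\log(1/|S|)$ is tight. Hence $m\ge\exp(C\alpha^{-2})$ gives success probability at least $1/2$ for a large enough $C$. □

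The difficulty belongs to the method and not to the problem. Since $F<-1/20$ on $\Gamma$, the set $\{F<0\}$ contains a disc of radius $3/80$. A grid of $O(R^2)$ points always finds it. With $R=\lceil4\alpha^{-2}\rceil$, the algorithm needs $e^{\Theta(R)}$ initial points.

## 5. Conclusions

On the rough planar cones considered here, the term $\mu[f-f(x^*)]^2$ leaves the mean range of success unchanged and makes the typical range for a distant narrow target exponentially small. For targets at distance $R\ge\alpha^{-2}$, a set of $m$ initial points is worth about $\sqrt{\log m}$ straight rays. No placement chosen independently of the problem does better.

The restriction to points chosen in advance is essential. Suppose that we bisect each interval of initial angles whose end paths are more than $\alpha$ apart at radius $R$. At most $2\pi/\alpha$ intervals are split at each level, and by (2.3) there are $O(R+\log(2/\alpha))$ levels. In exact arithmetic, $O(\alpha^{-1}(R+\log(2/\alpha)))$ paths then always reach the window. Adapting the initial points to the observed paths thus replaces an exponential cost by one polynomial in $R$ and $1/\alpha$.

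Our constants depend on $\mu/\rho$ and on the roughness, so the results say little about small instances or about ratios that tend to zero with $\alpha$. Long steps are not covered. The proofs also use the ordering of planar paths, and the corresponding law in higher dimensions remains open.

## References

1. Baxendale, P. H. (1989), Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms, *Probability Theory and Related Fields* 81, 521–554.
2. Bramson, M. and Griffeath, D. (1980), Asymptotics for interacting particle systems on $\mathbb Z^d$, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 53, 183–196.
3. Coupier, D., Marckert, J.-F. and Tran, V. C. (2017), Directed, cylindric and radial Brownian webs, arXiv:1707.08336.
4. Coupier, D., Saha, K., Sarkar, A. and Tran, V. C. (2018), The 2d-directed spanning forest converges to the Brownian web, arXiv:1805.09399.
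5. Fontes, L. R., Valencia, L. and Valle, G. (2014), Scaling limit of the radial Poissonian web, arXiv:1403.5286.
6. Ge, R. P. (1990), A filled function method for finding a global minimizer of a function of several variables, *Mathematical Programming* 46, 191–204.
7. Ge, R. P. and Qin, Y. F. (1987), A class of filled functions for finding global minimizers of a function of several variables, *Journal of Optimization Theory and Applications* 54, 241–252.
8. Helland, I. S. (1982), Central limit theorems for martingales with discrete or continuous time, *Scandinavian Journal of Statistics* 9, 79–94.
9. Le Jan, Y. (1985), On isotropic Brownian motions, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 70, 609–620.
10. Nemirovsky, A. S. and Yudin, D. B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.
11. Norris, J. and Turner, A. (2015), Weak convergence of the localized disturbance flow to the coalescing Brownian flow, *Annals of Probability* 43, 935–970.
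12. Roy, R., Saha, K. and Sarkar, A. (2013), Random directed forest and the Brownian web, arXiv:1301.3766.
13. Wilkinson, M. and Mehlig, B. (2003), The path-coalescence transition and its applications, arXiv:cond-mat/0305491.
14. Zhang, L.-S., Ng, C.-K., Li, D. and Tian, W.-W. (2004), A new filled function method for global optimization, *Journal of Global Optimization* 28, 17–43.
15. Zhu, W. (2004), On the globally concavized filled function method, preprint, *Optimization Online*.
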